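# Entropy Regularization Tightens Constraints: Robust Invariance in Maximum-Entropy Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized policies have been observed to avoid state constraints and to survive action noise that was absent in training. Massiani, von Rohr, Haverbeck and Trimpe hypothesized that this is a soft form of constraint tightening, and asked for a noise model under which it can be guaranteed. We prove their hypothesis for controllable linear systems with compact convex constraints, a strictly feasible equilibrium, and concave rewards. Suppose that the effective horizon exceeds a polynomial in the dimensions and conditioning of the system. Then the mean of the optimal policy satisfies the constraints forever under adversarial observation, action and state disturbances whose size scales linearly with the temperature. The sets it keeps robustly invariant contain the state of the stochastic policy with high probability. The guarantee extends to every actor within bounded Kullback–Leibler divergence of the optimum, and its cost in return has the smallest possible order. Two examples delimit the phenomenon: the mode can have zero margin at every temperature, and under heavy discounting the maximum-entropy policy can converge to the constraints.

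## 1 Introduction

A controller that is safe in a noise-free model may fail under the smallest disturbance, because optimal trajectories often run along the constraints. Robust control prevents this by tightening the constraints according to a model of the disturbance. Massiani et al. [1] found that entropy-regularized reinforcement learning (RL) seems to do something similar without such a model. In their experiments, higher temperatures move the deployed policy away from the constraints and let it survive stronger action noise.

They leave the corresponding theory open. They hypothesize that there are *softly invariant sets*, which some robustly safe controller keeps invariant and in which the stochastic policy stays with high probability. They also ask which noise the mode of that policy withstands.

The difficulty lies in the closed loop. The mean of an action distribution is interior to its support, so one small disturbance is harmless. But each disturbance may lead to a state with less room than the last. Moreover, the deployed trajectory can be very atypical for the stochastic policy, so averages over that policy say little about it. We show that this erosion of the margin can happen, and that a sufficiently long effective horizon rules it out.

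**Contributions.** For linear systems with convex constraints and concave rewards, we prove the following.

1. Softly invariant sets exist. The controller that keeps them robustly invariant is the mean of the entropy-regularized policy, or of any approximation with bounded divergence. It tolerates persistent worst-case disturbances of order $\alpha/(\alpha+L)$, where $\alpha$ is the temperature and $L$ is the Lipschitz constant of the reward (Theorem 1).
2. This controller loses $O(\alpha)$ in return. Whenever the constraints bind, every controller that tolerates disturbances of size $\varepsilon$ loses $\Omega(\varepsilon)$ (Theorem 2).
3. The mean cannot be replaced by the mode, and a condition on the discount factor is necessary (Section 6).

Section 2 reviews related work, and Sections 3 and 4 set up the problem. Section 5 states the results and Section 6 gives the examples. The appendix contains the proofs.

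## 2 Related work

**Viability and safety in RL.** Heim et al. [2] measure the safety of a state by its viable actions. Massiani et al. [1] use cumulative entropy as a long-term version of this measure. For finite systems, they prove that it increases with the temperature and that failure penalties approximate hard constraints. Their link between entropy and tolerance to noise is empirical.

**Robustness in optimal control.** Tube methods [3] obtain robust invariance by explicit tightening. Barrier model predictive control [4, 5] builds the constraints into the cost. Pfrommer et al. [6] bound the distance of its solution from the boundary, assuming that the feasible polytope contains a ball of given radius. In our problem no barrier is supplied, and the main task is to show that the closed loop preserves such room.

For diffusions with unbounded control, entropy-type costs enforce state constraints through singular value functions [7, 8]. Path integral control deploys the mean of a Gibbs distribution. Its recent closed-loop analysis [9] treats the temperature as a source of error. Thresholds on the discount factor are familiar from the stability theory of discounted control [10].

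**Robustness in RL.** Regularization is known to protect the *return* against changes in rewards or dynamics [11–14]. We know of no earlier result that derives worst-case constraint satisfaction under persistent disturbances from the entropy bonus.

**Convex geometry.** We use Prékopa's theorem that marginals of log-concave functions are log-concave [15]. We also use John's theorem that a convex body in $\mathbb R^m$ has an affine image between the unit ball and its $m$-fold dilate [16]. The centrality and near-optimality of a single Gibbs mean are classical ideas [17–19], and Lemma 3 is a variant of them. Our contribution is to propagate such properties through a disturbed feedback loop.

## 3 Preliminaries

### 3.1 Entropy-regularized RL

States lie in $\mathbb R^n$, actions lie in $\mathbb R^m$, and the dynamics $f:\mathbb R^{n+m}\to\mathbb R^n$ are linear. A *trajectory* is a sequence $z_t=(x_t,a_t)$ with $x_{t+1}=f(z_t)$. Random trajectories are written $Z_t=(X_t,A_t)$, and $\mathbb B$ is the closed Euclidean unit ball.

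A policy assigns an action density to each history. Let $\mathcal H_t$ be the differential entropy of that density at time $t$. For a reward $r$, a discount factor $\gamma\in(0,1)$ and a temperature $\alpha>0$, the objective is
$$
\mathbb E\sum_{t\ge0}\gamma^t\big(r(Z_t)+\alpha\mathcal H_t\big). \tag{1}
$$

### 3.2 Viability

The state and action constraints form a compact convex set $\mathcal Z\subset\mathbb R^{n+m}$. A trajectory is *safe* if it stays in $\mathcal Z$, and a policy is safe if its trajectory is safe almost surely. The *viability kernel* $\mathcal X_V$ consists of the initial states of safe trajectories. The *viable set* is $\mathcal Q_V=\{z\in\mathcal Z:f(z)\in\mathcal X_V\}$. Both sets are compact and convex.

**Assumption.** The system is controllable, and $\mathcal Z$ has an equilibrium in its interior, which we take as the origin. The reward $r:\mathbb R^{n+m}\to\mathbb R$ is concave, and it is $L$-Lipschitz on $\mathcal Z$.

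Under this assumption there is a *condition number* $\chi\ge1$ with the following properties:

- $\chi^{-1}\mathbb B\subset\mathcal Z\subset\chi\mathbb B$ and $\|f\|\le\chi$.
- Any two states $x,y$ are joined by an $n$-step trajectory that depends linearly on $(x,y)$ and whose state-action pairs have norm at most $\chi(\|x\|+\|y\|)$.

Let $G^\star(x)$ be the largest return $\sum_t\gamma^tr(z_t)$ of a safe trajectory from $x$. It is attained by compactness.

## 4 Problem formulation

We maximize (1) over safe policies. Write the optimal value as $\alpha v(x)$, and set
$$
\hat r=r/\alpha,\qquad q(z)=\hat r(z)+\gamma v(f(z))\ \text{ on }\mathcal Z,\qquad q=-\infty\ \text{ elsewhere}.
$$
By Lemma 1, the optimal policy is $\pi^\star(a\mid x)=e^{q(x,a)-v(x)}$.

**Definition 1.** Let $k\ge0$. A map $\mu:\operatorname{int}\mathcal X_V\to\mathbb R^m$ is a *$k$-mean* if each $\mu(x)$ is the mean of a distribution $\nu_x$ with $\mathrm{KL}(\nu_x\,\|\,\pi^\star(\cdot\mid x))\le k$.

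The only $0$-mean is the mean of $\pi^\star$. Positive $k$ allows for approximation error, measured by the divergence that the actor in soft actor-critic minimizes [20]. No continuity of $\mu$ is required.

We deploy $\mu$ in the *$\varepsilon$-disturbed loop*
$$
a_t=\mu(x_t+o_t)+w_t,\qquad x_{t+1}=f(x_t,a_t)+d_t,\qquad \|o_t\|,\|w_t\|,\|d_t\|\le\varepsilon. \tag{2}
$$
The disturbances are otherwise arbitrary.

**Definition 2.** A set $\mathcal X$ is *$\varepsilon$-robustly invariant* for $\mu$ if every step of (2) from $x_t\in\mathcal X$ satisfies
$$
x_t+o_t\in\operatorname{int}\mathcal X_V,\qquad (x_t,a_t)+\varepsilon\mathbb B\subset\mathcal Q_V,\qquad x_{t+1}\in\mathcal X.
$$
The second condition says that the loop obeys the constraints tightened by $\varepsilon$.

**Question 1.** Does maximizing (1) produce robustly invariant sets, and does the stochastic policy stay in them with high probability?

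**Question 2.** How much return does this robustness cost, compared with the best robust design?

## 5 Theoretical results

### 5.1 Robustly and softly invariant sets

The relevant length scale is
$$
\varepsilon_\alpha=\frac{\alpha}{\alpha+L}.
$$
Over this distance, the reward changes by at most the worth of one nat of entropy.

**Theorem 1.** *There is $K\ge2$, bounded by a universal polynomial in $n,m,k,\chi$, with the following property. For every $\gamma\in[1-1/K,1)$, every $\alpha>0$ and every reward as above, there are sets $\mathcal X_\delta\subset\mathcal X_V$, indexed by $\delta\in(0,\varepsilon_\alpha]$, such that:*

1. *(Robust invariance.) $\mathcal X_\delta$ is $e^{-K}\delta$-robustly invariant for every $k$-mean.*
2. *(Size.) $(1-s)\mathcal X_V\subset\mathcal X_\delta$ whenever $s\in(0,1]$ and $\delta\le\varepsilon_\alpha s/\ln(e/s)$.*
3. *(Repulsion.) Every $e^{-K}\delta$-disturbed loop of a $k$-mean that starts in $\mathcal X_\delta$ lies in $\mathcal X_{\min\{2\delta,\varepsilon_\alpha\}}$ from time $K$ on.*
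4. *(Soft invariance.) If $\pi^\star$ starts in $\mathcal X_\delta$, then for all $t\ge0$ and $\eta\in(0,1]$,*
$$
\mathbb P\big[X_t\in\mathcal X_{\eta\delta}\ \text{ and }\ Z_t+\eta\delta\mathbb B\subset\mathcal Q_V\big]\ge1-e^K\eta .
$$

Thus, from any compact subset of $\operatorname{int}\mathcal X_V$, the deployed policy tolerates disturbances of order $\varepsilon_\alpha$ forever. The constant is uniform in the reward, in the temperature, and as $\gamma\to1$. From states very close to the boundary, the guaranteed margin doubles every $K$ steps until it reaches that order. A union bound extends item 4 to whole episodes of any fixed length.

*Sketch of proof.* Let $R(x)$ be the radius of the ball around $x$ on which $v$ drops by at most one. Near a $k$-mean, $R$ shrinks by at most a constant factor per step.

We compare the deployed trajectory with a copy contracted towards the equilibrium. By controllability, the amount of contraction can grow geometrically over $T$ blocks of $n$ steps. The comparison costs $O(\ln T)$ nats per block. Wherever $R$ is much smaller than the contraction, the copy has more room and gains entropy.

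If $R$ has not grown after $T$ blocks, the copy gains $\Omega(T)$ nats in each of the last $\Omega(T)$ blocks. This exceeds the total cost $O(T\ln T)$, although the two initial states have almost the same value. Hence $R$ must grow. ∎

**Remark 1 (Parametric actors).** Simple actors achieve bounded $k$. Let $\mathcal L$ be the set where $q(x,\cdot)$ is within one of its supremum $M$. Concavity gives $\int e^{q(x,a)-M}da\le(1+2^mm!)\operatorname{vol}\mathcal L$. The uniform distribution on the John ellipsoid of $\mathcal L$ therefore has divergence $O(m\ln(em))$ from $\pi^\star(\cdot\mid x)$, at every interior state and temperature. So Theorem 1 applies to the centre of the best ellipsoidal actor. It also applies to the mode of any actor with bounded divergence whose density is symmetric about that mode.

### 5.2 The price of robustness

We say that the constraints *bind* at $x_0$ if some trajectory from $x_0$ that is outside $\mathcal Z$ at only finitely many times has return greater than $G^\star(x_0)$.

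**Theorem 2.**

(a) *In the setting of Theorem 1, consider an $e^{-K}\delta$-disturbed loop of a $k$-mean with $x_0\in\mathcal X_\delta$ and $d_t\equiv0$. Then*
$$
\sum_{t\ge0}\gamma^tr(x_t,a_t)\ \ge\ G^\star(x_0)-K'\,\frac{\alpha}{1-\gamma}\ln\frac e{1-\gamma},
$$
*where $K'$ is bounded by a universal polynomial in $m$ and $k$.*

(b) *Suppose that the constraints bind at $x_0\in\operatorname{int}\mathcal X_V$. Then there is $c'>0$, depending on the instance, such that the following holds for all $\varepsilon>0$. Every deterministic controller, with or without memory, that stays safe from $x_0$ under all disturbances of size $\varepsilon$ has undisturbed return at most $G^\star(x_0)-c'\varepsilon$.*

**Conclusion on the questions.** Theorem 1 answers Question 1 positively. For Question 2, fix an instance in which the constraints bind, and let $\alpha\le L$. The mean policy then tolerates disturbances of order $\alpha$ and gives up return of order $\alpha$. No design method improves this exchange by more than a factor independent of $\alpha$.

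## 6 Examples

All three examples satisfy the Assumption after a translation.

### 6.1 The mode can have no margin

Let $f(x,a)=a-x$, $\mathcal Z=[0,1]\times[-1,1]$ and $r=0$. The point $(1/4,1/2)$ is an interior equilibrium. The viable successors of $x$ form the interval $[0,1-x]$, so
$$
e^{v(x)}=\int_0^{1-x}e^{\gamma v(y)}\,dy .
$$
Thus $v$ is finite and strictly decreasing on $[0,1)$. For every $\alpha$ and $\gamma$, the mode of $\pi^\star$ is $a=x$, which leads to the state $0$. Any negative action noise then causes failure. In comparison, the controller $a=x+1/4$ keeps $[0,1/2]$ safely invariant under action noise of size $1/4$.

The same argument applies on any grid of mesh $1/(4M)$, $M\in\mathbb N$, with a sum in place of the integral. So even in the finite setting of [1], the policy that is best in their entropy ordering can have a mode that fails under one grid step of noise.

### 6.2 Discounting can turn repulsion into attraction

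Fix $\gamma\in(0,1)$ and choose $\lambda\in(1,2-\gamma)$. Let $f(x,a)=\lambda x-a$, $\mathcal Z=[0,1]\times[0,2]$ and $r=0$. The point $(1/2,(\lambda-1)/2)$ is an interior equilibrium. Under $\pi^\star$, the successor of $x>0$ has density proportional to $e^{\gamma v}$ on $[0,\min\{\lambda x,1\}]$.

Lemma 2(a), applied with the viable state $y=0$, shows that $v(x)-(1-\gamma)^{-1}\ln x$ is nonincreasing. The successor density is therefore a nonincreasing multiple of $y^{\gamma/(1-\gamma)}$, which gives
$$
\mathbb E[X_{t+1}\mid X_t=x]\le\frac{\lambda}{2-\gamma}\,x .
$$
The mean policy converges geometrically to the constraint $x=0$, and the stochastic policy converges to it almost surely. Both robust and soft invariance fail. In particular, no single discount factor works for all systems.

### 6.3 The orders are sharp

Let $f(x,a)=a$, $\mathcal Z=[-1,1]^2$ and $r(x,a)=a$. The optimal actions are independent, with density proportional to $e^{a/\alpha}$. Their mean is at least $1-\alpha$, and $\mathbb P[1-A_t<\eta\alpha]\ge1-e^{-\eta}$.

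Hence the linear dependence on $\alpha$ and $\eta$ in Theorem 1 cannot be improved. The actions also come arbitrarily close to the boundary almost surely, so item 4 cannot hold for all times simultaneously.

## 7 Conclusion

For linear systems with convex constraints, entropy regularization tightens the constraints by an amount set by the temperature. The resulting guarantee is the worst-case guarantee of robust control, although training involves no disturbance model. The examples give two practical rules: deploy the mean of the policy, and use a long effective horizon.

The required horizon is polynomial, but the factor $e^{-K}$ in the margin is conservative and is not intended as a numerical certificate. The proofs use convexity and hard constraints. They do not cover training on nonlinear dynamics or with finite failure penalties.

## Appendix: Proofs

Throughout, $C\ge1$ denotes a quantity bounded by a universal polynomial in $n,m,k,\chi$, and $c$ denotes a quantity of the form $e^{-C}$. In statements with a parameter $\Gamma$, the polynomial may also involve $\Gamma$. These constants may change from line to line. They never depend on $\alpha$, $\gamma$ or $r$.

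Set $\kappa=\chi^{-3}$. By the definition of $\chi$, every state in $\kappa\chi\mathbb B$ can be reached safely from $0$, and steered safely to $0$, in $n$ steps. This ball contains $\pm\kappa\mathcal X_V$. It also follows that $\kappa\mathbb B\subset\mathcal X_V$, $\kappa\mathbb B\subset\mathcal Q_V$ and $\chi^{-1}\mathbb B\subset f(\mathbb B)$. The normalized reward $\hat r$ is $1/\varepsilon_\alpha$-Lipschitz on $\mathcal Z$.

### A.1 The soft value function

We often *mix* the trajectory $Z$ of a safe policy with a companion $W$, forming a new trajectory
$$
(1-\theta_t)Z_t+\theta_tW_t.
$$
Here $\theta_t\in[0,1)$ is deterministic, and $W_t\in\mathcal Z$ is determined by the actions before time $t$. The mixture is safe by convexity. The two action histories determine each other, so the entropy at time $t$ changes by exactly $m\ln(1-\theta_t)$. If $\theta_t\le1/2$, then $\hat r+\mathcal H_t$ decreases by at most $C\theta_t/\varepsilon_\alpha$.

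**Lemma 1.** *The function $v$ is concave, bounded above, finite on $\operatorname{int}\mathcal X_V$, and equal to $-\infty$ outside $\mathcal X_V$. It satisfies*
$$
v(x)=\ln\int e^{q(x,a)}\,da, \tag{3}
$$
*and $\pi^\star$ is optimal from every state where $v$ is finite.*

*Proof.* Iterate the right-hand side of (3), starting from a constant so large that the iterates decrease. They are concave by Prékopa's theorem. By dominated convergence, their limit is a concave solution of (3). We call this limit $v$ and show that $\alpha v$ is the optimal value.

By Gibbs' variational principle, the $N$-th iterate is the optimal normalized value over $N$ steps with a constant terminal reward. So $\alpha v$ bounds (1) for every safe policy.

Let $\mathrm{KL}_t$ be the divergence of a policy's action density at time $t$ from $\pi^\star(\cdot\mid X_t)$. Applying (3) repeatedly gives
$$
v(x_0)=\mathbb E\Big[\sum_{t<N}\gamma^t\big(\hat r(Z_t)+\mathcal H_t+\mathrm{KL}_t\big)+\gamma^Nv(X_N)\Big], \tag{4}
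$$
provided that the first $N$ pairs lie in $\mathcal Z$ and that the expected entropies and $\mathbb Ev(X_N)$ are finite.

If $v(x_0)$ is finite, then $\pi^\star$ is defined along its own trajectory and is safe. It satisfies (4) with $\mathrm{KL}_t=0$; the required finiteness follows inductively because all terms are bounded above. Letting $N\to\infty$ shows that it attains $\alpha v(x_0)$.

To see that $v(0)$ is finite, apply small independent uniform actions, and add corrections that cancel the effect of each within $n$ further steps. This policy is safe and has constant finite entropy. Finally, every interior state equals $\theta y$ with $y\in\mathcal X_V$ and $\theta<1$. Mixing with a safe trajectory from $y$ shows that $v(\theta y)$ is finite. ∎

Write $v_0=G^\star/\alpha$.

**Lemma 2.** *Let $v(x)$ be finite.*

(a) *For $y\in\mathcal X_V$ and $\theta\in[0,1)$,*
$$
v((1-\theta)x+\theta y)\ge v(x)+\theta\big(v_0(y)-v_0(x)\big)+\frac m{1-\gamma}\ln(1-\theta).
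$$

(b) *For $s\in(0,1]$, $y\in(1-s)\mathcal X_V$ and $\theta\in[0,1/2]$,*
$$
v((1-\theta)x+\theta y)\ge v(x)-C\frac{\theta}{\varepsilon_\alpha}\ln\frac es .
$$

*Proof.* (a) Mix the optimal process from $x$ with a return-optimal trajectory from $y$, at constant weight $\theta$. The claim follows because $r$ is concave and the expected return of the first process is at most $G^\star(x)$.

(b) We first steer $y$ safely to $0$. Write $y=(1-s)y'$, and take a safe trajectory from $y'$ with states $y'_t$. Combine it, with weights $1-s$ and $s$, with a safe trajectory from $0$ to $-\kappa'y_n'$, where $\kappa'=\min\{\kappa,(1-s)/s\}$. After $n$ steps, $s$ has been replaced by $\min\{(1+\kappa)s,1\}$. So $0$ is reached within $C\ln(e/s)$ steps.

Mix the optimal process from $x$ with this trajectory at weight $\theta$. This costs at most $C\theta\ln(e/s)/\varepsilon_\alpha$ and leaves the mixture at $(1-\theta)X_t$. With $\theta'=\theta/(1+\kappa)$, we have
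$$
(1-\theta)X_t=(1-\theta')X_t+\theta'(-\kappa X_t).
$$
Continue for $n$ steps at weight $\theta'$, with a companion that steers $-\kappa X_t$ to $0$, and repeat. The weights decay geometrically, so the remaining cost is at most $C\theta/\varepsilon_\alpha$. ∎

For $v(x)$ finite, define
$$
R(x)=\sup\{\delta\in[0,\varepsilon_\alpha]: v\ge v(x)-1\text{ on }x+\delta\mathbb B\},\qquad \varphi(x,\theta)=v((1-\theta)x)-v(x).
$$
We use the following properties.

- **(R1)** If $\|y-x\|<R(x)$, then $|v(y)-v(x)|\le\|y-x\|/R(x)$.
- **(R2)** If $v\ge v(x)-b$ on $x+\delta\mathbb B$, with $b\ge1$ and $\delta\le\varepsilon_\alpha$, then $R(x)\ge\delta/b$.
- **(R3)** If $\|y-x\|\le R(x)/2$, then $R(y)\ge R(x)/4$.
- **(R4)** If $x\in(1-s)\mathcal X_V$, then $R(x)\ge c\,\varepsilon_\alpha s/\ln(e/s)$.
- **(R5)** If $0\le\theta\le1/2$, then $\varphi(x,\theta)\ge-C\theta/\varepsilon_\alpha$.

The first two follow from concavity, and together they imply the third. For (R4), note that $x+(\kappa s/2)\mathbb B\subset(1-s/2)\mathcal X_V$. Apply Lemma 2(b) with $\theta=\varepsilon_\alpha/2$, and then (R2). Property (R5) is Lemma 2(b) with $y=0$.

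### A.2 Central points

Let $g$ be a concave function with bounded domain $\{g>-\infty\}$ and finite supremum. Write
$$
\mathcal L_s(g)=\{g\ge\sup g-s\},\qquad \mathcal D_s(g)=\mathcal L_s(g)-\mathcal L_s(g).
$$
Contracting towards a point of $\mathcal L_{1/2}(g)$ shows that
$$
\mathcal D_s(g)\subset2s\,\mathcal D_1(g)\qquad(s\ge1). \tag{5}
$$

For $\Gamma\ge1$, call a point $p$ *$\Gamma$-central for $g$* if
$$
p+e^{-\Gamma}\mathcal D_1(g)\subset\mathcal L_\Gamma(g).
$$
This property persists when $\Gamma$ increases. An action is *$\Gamma$-central at $x$* if it is $\Gamma$-central for $q(x,\cdot)$.

**Lemma 3.** *There is $\Gamma_0$, polynomial in $m$ and $k$, such that $\mu(x)$ is $\Gamma_0$-central at $x$ for every $k$-mean $\mu$ and every $x\in\operatorname{int}\mathcal X_V$.*

*Proof.* Constants in this proof involve only $m$ and $k$. Let $g=q(x,\cdot)$, $A\sim\nu_x$ and $\bar a=\mathbb EA$. The statement is affinely invariant. By John's theorem, we may assume that $\sup g=0$ and $\mathbb B\subset\overline{\mathcal L_1(g)}\subset m\mathbb B$. Then $I:=\ln\int e^g\ge-C$.

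Apply Gibbs' inequality to $(A+b)/2$, let $g(b)\to0$, and combine the result with the divergence bound:
$$
\tfrac12\mathbb Eg(A)+\mathcal H(A)-m\ \le\ I\ \le\ k+\mathbb Eg(A)+\mathcal H(A).
$$
Hence $\mathbb Eg(A)\ge-s$ for $s=2k+2m$, and $\mathcal H(A)\ge-C$. By (5), $\|A\|\le4m(1-g(A))$, so $\mathbb E\|A\|\le C$.

A real random variable $Y$ has entropy at most $\ln(2e\,\mathbb E|Y|)$. Subadditivity of entropy in an orthonormal basis therefore gives $\mathbb E|\xi\cdot(A-\bar a)|\ge c$ for every unit vector $\xi$. The convex set
$$
\big\{\mathbb E[\psi(A)(A-\bar a)]:0\le\psi\le1\big\}
$$
has support function $\frac12\mathbb E|\xi\cdot(A-\bar a)|$, so it contains a ball $c\mathbb B$.

Let $u$ in this ball be represented by $\psi$. Reweighting $\nu_x$ by $(1+\psi)/(1+\mathbb E\psi)\le2$ moves its mean to $\bar a+u/(1+\mathbb E\psi)$. By Jensen's inequality, $g\ge-2s$ at this point and at $\bar a$, and hence at $\bar a+u/2$. Since $\mathcal D_1(g)\subset2m\mathbb B$, the claim follows. ∎

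The next lemma shows that successive central choices are jointly central.

**Lemma 4.** *Let $g(y,b)$ be as above, with $b\in\mathbb R^m$, and let $h(y)=\beta\ln\int e^{g(y,b)/\beta}db$ for some $\beta\in(0,1]$. Suppose that $x$ is $\Gamma$-central for $h$ and that $a$ is $\Gamma'$-central for $g(x,\cdot)$. For an integer $j\ge1$, put*
$$
s=(1+1/j)\big(\Gamma+m\ln(j+1)\big)+\Gamma'.
$$
*Then $z=(x,a)$ is $(s+2\ln s+5)$-central for $g$.*

*Proof.* The function $h$ is concave by Prékopa's theorem. Let $M(y)=\sup_bg(y,b)$. For $\tau\in(0,1)$, the substitution $b\mapsto(1-\tau)b+\tau b'$ and concavity give
$$
h((1-\tau)y+\tau y')\ge h(y)+\tau\big(g(y',b')-M(y)\big)+m\ln(1-\tau) \tag{6}
$$
whenever $h(y)$ and $g(y',b')$ are finite.

First take $\tau=j/(j+1)$ and bound the left-hand side by $\sup h$. For $y\in\mathcal L_\Gamma(h)$, this gives $M(y)\ge\sup g-s+\Gamma'$. Therefore
$$
\{y\}\times\mathcal L_{\Gamma'}(g(y,\cdot))\subset\mathcal L_s(g)\qquad\text{for all }y\in\mathcal L_\Gamma(h). \tag{7}
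$$
In particular, $z\in\mathcal L_s(g)$.

Next take $\tau=1/2$ and fix $y\in\mathcal L_1(h)$. By (6), $(y+y')/2\in\mathcal L_{2s}(h)$ for every $(y',b')\in\mathcal L_s(g)$. By (5), the first components of any two points of $\mathcal L_s(g)$ thus differ by an element of $8s\,\mathcal D_1(h)$.

Set $\eta_1=e^{-\Gamma}/(8s)$ and $\eta_2=e^{-\Gamma'}/(2s)$, and let $z'=(y',b')\in\mathcal L_s(g)$. Centrality of $x$ gives $x+\eta_1(x-y')\in\mathcal L_\Gamma(h)$. By (7), this point is the first component of some $z_1\in\mathcal L_s(g)$. Then
$$
\frac{z_1+\eta_1z'}{1+\eta_1}=(x,b_1)\in\mathcal L_s(g)
$$
for some $b_1$, so $a-b_1\in\mathcal D_s(g(x,\cdot))$. Centrality of $a$, together with (5) and (7), gives $z_2=(x,a+\eta_2(a-b_1))\in\mathcal L_s(g)$.

Since $z=(z_2+\eta_2(x,b_1))/(1+\eta_2)$, we can write $z=\lambda z'+(1-\lambda)z''$ with $z''\in\mathcal L_s(g)$ and
$$
\lambda=\frac{\eta_1\eta_2}{(1+\eta_1)(1+\eta_2)}\ge\frac{e^{-s}}{64s^2}.
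$$
Replacing $z'$ in this combination by any other point of $\mathcal L_s(g)$ yields a point of $\mathcal L_s(g)$. Hence $z+\lambda\mathcal D_s(g)\subset\mathcal L_s(g)$. ∎

### A.3 Central trajectories move away from the boundary

From now on, assume $\gamma^n\ge1/2$. We first show that one step cannot destroy the margin.

**Lemma 5.** *Let $R(x)>0$, let $a$ be $\Gamma$-central at $x$, and put $z=(x,a)$. Then $R(f(z))\ge cR(x)$. Moreover, every $(y,b)\in z+cR(x)\mathbb B$ lies in $\mathcal Q_V$, and $b$ is $O(\Gamma+m)$-central at $y$, with a universal implied constant.*

*Proof.* Put $\delta=R(x)/2$, and let $g$ be the restriction of $q$ to $(x+\delta\mathbb B)\times\mathbb R^m$. With $\beta=1$, the function $h$ of Lemma 4 is the restriction of $v$ to $x+\delta\mathbb B$. By (R1), $x$ is $1$-central for $h$. Lemma 4 with $j=1$ shows that $z$ is $\Gamma'$-central for $g$, with $\Gamma'=O(\Gamma+m)$.

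Let $\theta=\delta/(2\chi)$ and $\|u\|\le\kappa/2$, so that $u\in\frac12\mathcal Q_V$. The point $(1-\theta)z+\theta u$ is within $\delta$ of $z$. By Lemma 2(b), $q\ge q(z)-C$ there. Thus $\mathcal L_C(g)$ contains a ball of radius $\theta\kappa/2$, and (5) gives
$$
c\delta\mathbb B\subset\mathcal D_1(g).
$$
By centrality, $q\ge q(z)-\Gamma'$ on $z+c\delta\mathbb B$, so this ball lies in $\mathcal Q_V$. On it, $\hat r$ differs from $\hat r(z)$ by at most one. Its image under $f$ contains a ball of radius $c\delta$ around $f(z)$. Now (R2) gives $R(f(z))\ge c\delta$.

Finally, let $z'=(y,b)\in z+\frac12e^{-\Gamma'}\mathcal D_1(g)$. Then $z'+\frac12e^{-\Gamma'}\mathcal D_1(g)\subset\mathcal L_{\Gamma'}(g)$. In particular $\sup q(y,\cdot)\ge\sup g-\Gamma'$, so
$$
\{0\}\times\mathcal D_1(q(y,\cdot))\subset\mathcal D_{\Gamma'+1}(g)\subset4\Gamma'\mathcal D_1(g).
$$
Hence $b$ is $(\Gamma'+\ln(8\Gamma'))$-central at $y$. ∎

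The next lemma is the main estimate. It converts a small radius into an entropy gain for the contracted trajectory.

**Lemma 6.** *Consider a trajectory with $R(x_0)>0$ whose first $n$ actions are $\Gamma$-central. For $\theta\in(0,\varepsilon_\alpha/4]$ and $\eta\in(0,1]$,*
$$
\varphi(x_0,\theta)\ \ge\ (1-\eta)\gamma^n\varphi\big(x_n,(1+\kappa)\theta\big)+\frac12\ln^+\frac{\theta}{R(x_n)}+mn\ln\eta-C .
$$

*Proof.* For an initial state $y$ and actions $\mathbf b\in\mathbb R^{mn}$, with resulting states $y_t$, set
$$
J(y,\mathbf b)=\sum_{t<n}\gamma^t\hat r(y_t,b_t)+\gamma^nv(y_n).
$$
Set $J=-\infty$ if one of the $n$ pairs is outside $\mathcal Z$. Then $J$ is jointly concave. For random actions $\mathbf B$, set
$$
S(\mathbf B)=\sum_{t<n}\gamma^t\mathcal H(B_t\mid B_0,\dots,B_{t-1}).
$$
By (4),
$$
v(y)\ge\mathbb EJ(y,\mathbf B)+S(\mathbf B). \tag{8}
$$
Equality holds for $y=x_0$ and the actions $\mathbf A$ drawn by $\pi^\star$. Write $g=J(x_0,\cdot)$, and let $\mathbf a$ be the given actions.

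*Step 1: $\mathbf a$ is $C$-central for $g$.* Let $g_i$ be the analogue of $g$ with horizon $i$. By (3),
$$
g_i=\gamma^i\ln\int e^{g_{i+1}/\gamma^i}db_i .
$$
Up to an additive constant, $g_{i+1}(a_0,\dots,a_{i-1},\cdot)$ equals $\gamma^iq(x_i,\cdot)$. By (5), $a_i$ is $(\Gamma+2)$-central for this function.

Apply Lemma 4 successively, with $j=n$. Since $2\ln s\le s/n+2\ln(2n)$, each application replaces the current centrality constant $\Gamma_i$ by at most $(1+1/n)^2\Gamma_i+C$. After $n-1$ applications, it is at most $C$. In particular,
$$
g(\mathbf a)\ge\sup g-C\ge\mathbb Eg(\mathbf A)-C. \tag{9}
$$

*Step 2: a direction of low entropy.* Let $\omega>0$ be the inradius of the symmetric convex set $\mathcal D_1(g)$. Choose a unit vector $\xi$ with $|\xi\cdot\mathbf u|\le\omega$ for all $\mathbf u\in\mathcal D_1(g)$.

By Step 1, perturbing $\mathbf a$ by at most $c\min\{\omega,\varepsilon_\alpha\}$ lowers $g$ by at most $C$. It also changes the reward terms by at most $C$. By controllability, the resulting final states cover a ball of radius $c\min\{\omega,\varepsilon_\alpha\}$ around $x_n$. So (R2) gives $R(x_n)\ge c\min\{\omega,\varepsilon_\alpha\}$. Since $\theta\le\varepsilon_\alpha$,
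$$
\ln^+(\theta/\omega)\ge\ln^+(\theta/R(x_n))-C. \tag{10}
$$

Apply (8) at $x_0$ to $(\mathbf A+\mathbf b)/2$, and let $g(\mathbf b)\to\sup g$. This gives $\sup g-\mathbb Eg(\mathbf A)\le2mn$. For fixed $\mathbf b\in\mathcal L_1(g)$, (5) gives
$$
|\xi\cdot(\mathbf A-\mathbf b)|\le2\omega\big(1+\sup g-g(\mathbf A)\big).
$$
The expectation of the left-hand side is thus at most $C\omega$, and so $\mathcal H(\xi\cdot\mathbf A)\le\ln\omega+C$.

*Step 3: gaining entropy from the contracted state.* Let $y=(1-\theta)x_0$. Choose $c$ so that actions of total norm at most $c$, applied from $0$, keep the first $n$ pairs in $\frac12\mathcal Q_V$. Let $U$ be uniform on $[-c,c]$ and independent of $\mathbf A$, and put
$$
\mathbf B'=(1-\theta)\mathbf A+\theta U\xi .
$$
Lemma 2(b) and the Lipschitz bound on $\hat r$ give
$$
J(y,\mathbf B')\ge g(\mathbf A)-C. \tag{11}
$$

By the chain rule, $S(\mathbf B)$ is a nonnegative combination of the joint entropies $\mathcal H(B_0,\dots,B_t)$. The last of these has weight $\gamma^{n-1}\ge1/2$. Adding independent noise decreases none of them, and it increases the last by the mutual information
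$$
I(U;\mathbf B')\ge I(U;\xi\cdot\mathbf B')\ge\mathcal H(\theta U)-\mathcal H(\xi\cdot\mathbf A)\ge\ln(\theta/\omega)-C.
$$
Mutual information is also nonnegative, and the factor $1-\theta$ costs at most $mn$. Using (10), we obtain
$$
S(\mathbf B')\ge S(\mathbf A)+\tfrac12\ln^+(\theta/R(x_n))-C. \tag{12}
$$

*Step 4: following the given trajectory.* Let $\mathbf u$ steer $0$ safely to $-\kappa x_n$. The actions $\mathbf b=(1-\theta)\mathbf a+\theta\mathbf u$ lead safely from $y$ to $(1-(1+\kappa)\theta)x_n$. Hence
$$
J(y,\mathbf b)\ge g(\mathbf a)+\gamma^n\varphi(x_n,(1+\kappa)\theta)-C. \tag{13}
$$
Apply (8) to $\mathbf B=(1-\eta)\mathbf b+\eta\mathbf B'$. By concavity,
$$
v(y)\ge(1-\eta)J(y,\mathbf b)+\eta\,\mathbb EJ(y,\mathbf B')+S(\mathbf B')+mn\ln\eta .
$$
Insert (9) and (11)–(13), and subtract $v(x_0)=\mathbb Eg(\mathbf A)+S(\mathbf A)$. ∎

**Lemma 7.** *For each $\Gamma$ there are an integer $N\in[n,C]$ and a constant $c_0=e^{-C}$ with the following property. Suppose that $\gamma^N\ge1/2$ and $0<\delta\le c_0\varepsilon_\alpha$. If a trajectory has $R(x_0)\ge\delta$ and its first $N$ actions are $\Gamma$-central, then $R(x_N)\ge8\delta$.*

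*Proof.* Let $N=nT$, where $T\ge2$ is chosen below. Until that choice, no constant $C$ depends on $T$. Set
$$
c_0=\tfrac12(1+\kappa)^{-T},\qquad \theta_j=\frac{(1+\kappa)^j\delta}{2\chi},\qquad \varphi_j=\varphi(x_{jn},\theta_j).
$$
Then $\theta_j\le\varepsilon_\alpha/4$ for $j\le T$. By (R1) and (R5), $\varphi_0\le1$ and $\varphi_T\ge-C$.

By Lemma 5, all radii along the trajectory are positive. Apply Lemma 6 to each block with $\eta=1/T$. Writing $\beta=(1-1/T)\gamma^n$, we get
$$
\varphi_j\ge\beta\varphi_{j+1}+\frac12\ln^+\frac{\theta_j}{R(x_{(j+1)n})}-C\ln T .
$$
Multiply by $\beta^j$ and sum. Since $\beta^T\ge1/8$,
$$
\sum_{j<T}\ln^+\frac{\theta_j}{R(x_{(j+1)n})}\le CT\ln T. \tag{14}
$$

Suppose that $R(x_N)<8\delta$. Lemma 5 then gives $R(x_{N-in})\le8\delta e^{Ci}$. The term with $j=T-1-i$ in (14) is therefore at least
$$
T\ln(1+\kappa)-C(i+1).
$$
So at least $\lfloor T/C\rfloor$ terms are at least $T/C$ each. This contradicts (14) once $T$ exceeds a polynomial in the constants. Fix such a $T$. ∎

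### A.4 The stochastic policy

**Lemma 8.** *Suppose also that $\gamma^n(1+\kappa)\ge1+\kappa/2$. If $\pi^\star$ starts at $x_0$ with $R(x_0)>0$, then for all $t\ge0$ and $\theta>0$,*
$$
\mathbb P\big[R(X_t)<c\theta\ \text{ or }\ Z_t\notin(1-\theta)\mathcal Q_V\big]\le C\theta/R(x_0).
$$

*Proof.* Write $R_0=R(x_0)\le\varepsilon_\alpha$. We may assume $\theta\le R_0/(8\chi)$, since otherwise the bound is trivial. We construct a second process from $x_0$ for which the event is unlikely, and show that its law is close to that of $\pi^\star$.

Let $l=\lfloor t/n\rfloor$ and $\theta_j=\theta(1+\kappa)^{j-l}$ for $0\le j\le l$. Let $\tilde Z$ be the optimal process from $\tilde x_0=x_0/(1-\theta_0)$. By (R1), $v(\tilde x_0)$ is finite and $\varphi(\tilde x_0,\theta_0)\le C\theta_0/R_0$.

The second process has state $(1-\theta_j)\tilde X_{jn}$ at time $jn$. For $j<l$, write
$$
(1-\theta_j)\tilde X_{jn}=(1-\theta_{j+1})\tilde X_{jn}+\theta_{j+1}\frac{\kappa}{1+\kappa}\tilde X_{jn}.
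$$
During block $j$, mix $\tilde Z$ at weight $\theta_{j+1}$ with a companion that steers $\kappa\tilde X_{jn}/(1+\kappa)$ to $0$. During the last block, which runs from time $ln$ through time $t$, use $(1-\theta)\tilde Z$.

Let $\Phi_j=\mathbb E\varphi(\tilde X_{jn},\theta_j)$. Let $D_j$ be the sum over block $j$ of the expected divergences of the second process from $\pi^\star$. Apply (4) to both processes on a block $j<l$ and subtract:
$$
\gamma^n\Phi_{j+1}+\tfrac12D_j\le\Phi_j+C\theta_j/\varepsilon_\alpha .
$$
Since $\gamma^n\theta_{j+1}\ge(1+\kappa/2)\theta_j$, induction gives $\Phi_j\le C\theta_j/R_0$ for all $j\le l$. By (R5), it follows that $D_j\le C\theta_j/R_0$ for $j<l$.

The same subtraction on the last block, stopped at time $t$ and at time $t+1$ respectively, gives
$$
\mathbb E\varphi(\tilde X_t,\theta)\le C\theta/R_0,\qquad D_l\le C\theta/R_0 .
$$
Let $Q$ and $P$ be the laws through time $t$ of the second process and of $\pi^\star$ from $x_0$. By the chain rule,
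$$
\mathrm{KL}(Q\,\|\,P)=\sum_{j\le l}D_j\le C\theta/R_0 .
$$

Let $E$ be the event in the lemma. Under $Q$, the pair at time $t$ lies in $(1-\theta)\mathcal Q_V$. If $\varphi(\tilde X_t,\theta)\le1$, then Lemma 2(b) gives
$$
v((1-\theta)\tilde X_t+\theta y)\ge v((1-\theta)\tilde X_t)-C\qquad\text{for all }y\in\tfrac12\mathcal X_V .
$$
In that case, (R2) gives $R((1-\theta)\tilde X_t)\ge c\theta$. By (R5) and Markov's inequality, $Q(E)\le C\theta/R_0$.

Finally, the standard inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(Q\,\|\,P)$ yields
$$
P(E)\le2Q(E)+2\,\mathrm{KL}(Q\,\|\,P)\le C\theta/R_0. \qquad ∎
$$

### A.5 Proof of Theorem 1

Take $\Gamma_0$ from Lemma 3. Let $\Gamma_1=O(\Gamma_0+m)$ be the centrality constant that Lemma 5 gives for $\Gamma=\Gamma_0$. Take $N$ and $c_0$ from Lemma 7 for $\Gamma=\Gamma_1$, and decrease $c_0$ if necessary to the constant in (R4). The conditions on $\gamma$ in Lemmas 7 and 8 hold when $\gamma\ge1-1/C$.

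**Claim.** *There are constants $c_1,c_2$ of the form $e^{-C}$ with the following property. Let $\delta\le\varepsilon_\alpha$, $R(x_0)\ge c_0\delta$ and $\varepsilon=c_1\delta$. Consider an $\varepsilon$-disturbed loop in which the $k$-mean may change at each step. For every $t<N$:*

- *the states $x_t$ and $x_t+o_t$ have radius at least $c_2\delta$;*
- *$(x_t,a_t)+\varepsilon\mathbb B\subset\mathcal Q_V$;*
- *$a_t$ is $\Gamma_1$-central at $x_t$.*

*Moreover, $R(x_N)\ge2c_0\delta$.*

To prove the claim, let $\hat x_t$ be the states obtained from $x_0$ by applying the same actions $a_t$ without state disturbances. By linearity, $\|x_t-\hat x_t\|\le e^C\varepsilon$ for $t\le N$. We show by induction that $a_t$ is $\Gamma_1$-central at $\hat x_t$.

If this holds before time $t$, then Lemma 5 gives $R(\hat x_t)\ge4c_2\delta$, with $c_2$ independent of $c_1$. For $c_1$ small enough, (R3) shows that $x_t$ and $x_t+o_t$ have radius at least $c_2\delta$.

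By Lemma 3, $\mu(x_t+o_t)$ is $\Gamma_0$-central at $x_t+o_t$. The pair $(\hat x_t,a_t)$ and the ball $(x_t,a_t)+\varepsilon\mathbb B$ lie within $e^C\varepsilon$ of $(x_t+o_t,\mu(x_t+o_t))$. For $c_1$ small enough, Lemma 5 completes the induction and gives the other two listed properties.

Lemma 7 now gives $R(\hat x_N)\ge8c_0\delta$, and (R3) gives $R(x_N)\ge2c_0\delta$. This proves the claim.

Define $\mathcal X_\delta$ as the set of all states visited by such loops that start in $\{R\ge c_0\delta\}$ and have disturbances of norm less than $c_1\delta$. Applying the claim every $N$ steps shows that these loops are defined for all time, and that
$$
\{R\ge c_0\delta\}\subset\mathcal X_\delta\subset\{R\ge c_2\delta\}. \tag{15}
$$

Item 1 follows from the claim and the definition of $\mathcal X_\delta$. Item 2 follows from (R4) and (15).

For item 3, a loop starting in $\mathcal X_\delta$ continues one of the defining loops. It therefore visits $\{R\ge2c_0\delta\}$ within $N$ steps. By (15) and item 1, it remains in $\mathcal X_{\min\{2\delta,\varepsilon_\alpha\}}$ afterwards.

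For item 4, apply Lemma 8 with $\theta=e^C\eta\delta$. Choose this constant so that $\kappa\theta\ge\eta\delta$ and so that the radius $c\theta$ in that lemma is at least $c_0\eta\delta$. We may assume $\theta\le1$, since otherwise item 4 is trivial for large $K$. Outside the event of Lemma 8, we then have $X_t\in\mathcal X_{\eta\delta}$ and $Z_t+\eta\delta\mathbb B\subset\mathcal Q_V$. By (15), that event has probability at most $e^C\eta$.

Taking $K$ larger than $N$ and all the constants $C$ used completes the proof. ∎

### A.6 Proof of Theorem 2

**(a)** Constants in this part involve only $m$ and $k$. Since $d_t\equiv0$, the pairs $z_t$ form a trajectory. By the claim above, each $a_t$ is $\Gamma_1$-central at $x_t$. Define
$$
q_0(z)=\hat r(z)+\gamma v_0(f(z)),\qquad \ell_t=v_0(x_t)-q_0(z_t)\ge0 .
$$
By telescoping, the loss in return is $\alpha\sum_t\gamma^t\ell_t$.

Let $z^\star_t$ be a return-optimal safe trajectory from $x_0$, and set
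$$
y_t=\frac{x_t+x_t^\star}2,\qquad \Delta_t=\frac{v_0(x_t^\star)-v_0(x_t)}2,\qquad P_t=v(y_t)-v(x_t)-\Delta_t .
$$
Then $P_0=0$, and Lemma 2(a) gives $P_t\ge-m/(1-\gamma)$.

Let $A\sim\pi^\star(\cdot\mid x_t)$. Concavity of $r$ gives the first inequality below. Combined with Lemma 2(a), it gives the second.
$$
q\Big(\frac{z_t+z_t^\star}2\Big)\ge q(z_t)+\Delta_t+\frac{\ell_t}2+\gamma P_{t+1},
$$
$$
q\Big(\frac{(x_t,A)+z_t^\star}2\Big)\ge q(x_t,A)+\Delta_t-\frac m{1-\gamma}.
$$
Combine the two arguments of $q$ with weights $\gamma$ and $1-\gamma$. This defines a random action at $y_t$ with entropy $\mathcal H(A)+m\ln\frac{1-\gamma}2$.

Apply Gibbs' inequality to this action. Since $q(z_t)\ge\mathbb Eq(x_t,A)-\Gamma_1$ and $v(x_t)=\mathbb Eq(x_t,A)+\mathcal H(A)$, we obtain
$$
P_t\ge\frac\gamma2\ell_t+\gamma^2P_{t+1}-C\ln\frac e{1-\gamma}.
$$
Iterating gives
$$
\sum_{t\ge0}\gamma^{2t}\ell_t\le M:=\frac C{1-\gamma}\ln\frac e{1-\gamma}.
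$$
The same argument applies from any time $j$, so $\sum_{t\ge j}\gamma^{2(t-j)}\ell_t\le M$. The identity
$$
\gamma^t=\gamma^{2t}+(1-\gamma)\sum_{j=1}^t\gamma^j\gamma^{2(t-j)}
$$
now yields $\sum_t\gamma^t\ell_t\le2M$.

**(b)** Choose $T$ such that some trajectory from $x_0$ is safe after time $T$ and has return greater than $G^\star(x_0)$. Let $W(z_0,\dots,z_T)$ be the best return of a trajectory from $x_0$ that begins with these pairs and is safe afterwards. Set $W=-\infty$ if there is no such trajectory.

The function $W$ is concave, and its maximum over $\mathcal Z^{T+1}$ is $G^\star(x_0)$. It is finite at an interior point of $\mathcal Z^{T+1}$: write $x_0=(1-s)y$ with $y\in\mathcal X_V$ and $s>0$, and scale a safe trajectory from $y$.

Let $\sigma$ be the support function of $\mathcal Z$. Fenchel duality provides vectors $p_0,\dots,p_T$ such that, for all arguments,
$$
W(z_0,\dots,z_T)\le G^\star(x_0)-\sum_{t\le T}\big(\sigma(p_t)-p_t\cdot z_t\big). \tag{16}
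$$
Suppose that $p_1,\dots,p_T$ and the action part of $p_0$ all vanished. The sum in (16) would then be nonnegative for every trajectory from $x_0$, contradicting the choice of $T$. So there is a time $t$ at which one of two cases holds:

- the action part of $p_t$ is nonzero;
- $t\ge1$, the action part of $p_t$ vanishes, and its state part is nonzero.

Let $c'$ be the norm of that nonzero part, and consider the undisturbed trajectory of a controller that tolerates disturbances of size $\varepsilon$. A single disturbance, $w_t$ in the first case and $d_{t-1}$ in the second, raises $p_t\cdot z_t$ by $c'\varepsilon$. The disturbed pair still lies in $\mathcal Z$.

Hence the $t$-th term of the sum in (16) is at least $c'\varepsilon$ on the undisturbed trajectory. All other terms are nonnegative, so its return is at most $G^\star(x_0)-c'\varepsilon$. ∎
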